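# The Limits of Bias Reduction for the Zenga Index of Heavy-Tailed Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Reduced-bias estimators of the Zenga index for incomes with infinite variance recentre a limit law under a second-order tail condition. We determine, up to constant factors, how small the actual bias can be. We assume that a moment of order $p\in(1,2)$ is bounded relative to the mean, with or without a Pareto lower bound on top income shares. The smallest worst-case bias from $n$ observations has order $n^{-2}$, and we find its order under every bound $\tau\ge2$ on the absolute value of the estimator. We also find the minimax error for the average index of $m$ unrelated populations with $n$ observations each. Under the moment bound alone, with $\gamma=1/p$, it has order
$$(nm)^{\gamma-1}\log n+n^{\gamma-1}\{\min(n,\log 3m)\}^{-1-\gamma}.$$
For the Gini index the order is $(nm)^{\gamma-1}$ as long as $m\le e^{cn}$, for some $c>0$. The rates for the Zenga index are attained by an explicit kernel-type estimator tuned to the class.

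**Keywords:** Zenga index, heavy tails, finite-sample bias, minimax rate, kernel-type estimator, polynomial approximation

## 1 Introduction and motivation

Inequality is often measured in many regions, industries or social groups, and the estimates are then averaged or used in a regression. This reduces their random errors but leaves their bias in place (Deltas, (2003) [5]; De Nicolò et al., (2021) [6]). The difficulty is greatest for capital incomes, whose variance may be infinite.

For the index of Zenga (2007) [19], Greselin et al. (2010) [9] proved asymptotic normality of the empirical estimator under a moment of order larger than two. Greselin et al. (2014) [10] treated infinite variance by extrapolating the tail. Tami, Rassoul and Ould Rouis (2019) [15] added kernels and a correction which, under a second-order condition, makes the limit law centred. These results do not control the expectation of the estimator, and they do not say where bias reduction must stop.

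Work on finite-sample bias mostly concerns other indices. It includes Taylor corrections [6], exact unbiasedness of the adjusted sample Gini index for gamma populations (Baydil et al., (2025) [2]), and a mode correction based on a stable limit (Fontanari et al., (2018) [8]). Doss and Sethuraman (1989) [7] showed qualitatively that, when no unbiased estimator exists, vanishing bias can force the variance to diverge. To our knowledge, the best attainable bias for the Zenga index has not been determined.

We determine its order on classes defined by a moment bound and an optional lower bound on top income shares. No second-order condition is used. There are three main findings.

* The least worst-case bias has order $n^{-2}$, but only exponentially large estimators attain it. Theorem 2 gives the whole trade-off between size and bias.
* Under the lower bound on top shares, one estimator has both the minimax error rate and the least order of bias compatible with a polynomially bounded $L^p$ error (Corollary 2).
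* Theorem 3 gives the minimax error for an average over any number of populations. Under the moment bound alone, additional populations soon bring only a logarithmic gain for the Zenga index, while the gain for the Gini index is polynomial (Proposition 1).

Several tools are borrowed. The pairing of polynomial approximation with moment matching is due to Lepski et al. (1999) [13] and Cai and Low (2011) [4]. The orders $1/(n\log m)$ and $n^{-2}$ are familiar from entropy estimation (Jiao et al., (2015) [12]; Wu and Yang, (2016) [18]), and a related logarithmic gain occurs for many binomial populations (Vinayak et al., (2019) [16]). Poisson products are a standard Monte Carlo device (Wagner, (1987) [17]; Jacob and Thiery, (2015) [11]), and Moka et al. (2019) [14] study product estimators of a reciprocal mean. Our contribution is to make these ideas work under infinite variance, for an integral of ratios whose denominators vanish at the endpoints. The interaction of this singularity with the heavy tail produces a rate with no counterpart in the entropy problem.

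Section 2 defines the model and the estimator. Section 3 states the results, Section 4 illustrates them, and Section 5 contains the proofs.

Throughout, $n\ge3$ and $\|Y\|_r=(\mathbb E|Y|^r)^{1/r}$. The positive constants $c,C$, and those implied by $\lesssim$, $\gtrsim$ and $\asymp$, depend only on the parameters $\gamma_0,\gamma,M$ of the model. They may change from line to line.

## 2 Zenga index and its estimators: Definitions

Let $X\ge0$ have distribution $F$, quantile function $Q$ and mean $\mu\in(0,\infty)$. Atoms are allowed. Put $A(t)=\int_0^tQ(s)\,ds$ and $B(t)=\int_t^1Q(s)\,ds$. The lower and upper Tail-Values-at-Risk are $TVaR_F^*(t)=A(t)/t$ and $TVaR_F(t)=B(t)/(1-t)$. The Zenga index is
$$Z_F=1-\int_0^1\frac{TVaR_F^*(t)}{TVaR_F(t)}\,dt. \tag{1}$$
The integrand lies in $[0,1]$. The Gini index is $G_F=\mathbb E|X-X'|/(2\mu)$, where $X'$ is an independent copy of $X$.

### 2.1 The model

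Fix
$$\tfrac12<\gamma<1,\qquad p=1/\gamma,\qquad 0\le\gamma_0<\gamma,\qquad M\ge 4\gamma/(\gamma-\gamma_0).$$
Let $\mathcal F$ be the class of all $F$ such that
$$\mathbb EX^p\le M\mu^p\qquad\text{and}\qquad B(1-u)\ge M^{-1}\mu\,u^{1-\gamma_0}\quad(0<u\le1). \tag{2}$$
The second condition bounds from below the income share of the richest fraction $u$. It holds automatically when $\gamma_0=0$. The scale of $F$ is unrestricted. Every law with a regularly varying tail and extreme value index in $(\gamma_0,\gamma)$ belongs to $\mathcal F$ for $M$ large enough.

We write
$$\kappa=\frac{1+\gamma_0}{1-\gamma_0},\qquad \varepsilon=n^{\gamma-1},\qquad \ell_n=\begin{cases}\log n,&\gamma_0=0,\\ 1,&\gamma_0>0.\end{cases}$$

### 2.2 A kernel-type estimator

The integrand in (1) is the product of $A(t)$, $1/t$, $1-t$ and $1/B(t)$. We estimate the two reciprocals by inserting a kernel in the identity $1/b=\int_0^\infty e^{-\lambda b}d\lambda$.

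Let $d=\lfloor\kappa\rfloor+1$, and let $L\ge1$ be an integer. The Fejér polynomial $f_L$, of degree $L-1$, is defined by $f_L(\sin^2\phi)=\sin^2(L\phi)/(L^2\sin^2\phi)$. Define coefficients $c_j$ and a step kernel $K$ by
$$H(x)=e^{-x}f_L(1-e^{-x})^d=\sum_{j=1}^{dL}c_je^{-jx},\qquad K(s)=\sum_{j>s}c_j. \tag{3}$$
With $\nu=\lfloor n/8\rfloor$, put
$$R_\eta(W_1,\dots,W_N)=\int_0^\infty K(\eta\lambda)\prod_{j=1}^N\Big(1-\frac{\lambda W_j}{\nu}\Big)d\lambda. \tag{4}$$
We use the two bandwidths $\eta_-=4dL/\nu$ and $\eta_+=(L/\nu)^{1-\gamma}$.

From an i.i.d. sample $X_1,\dots,X_n$, take disjoint blocks $I_0,\dots,I_3$ of size $\nu$ and $I_4,I_5$ of size $2\nu$. Write $j\prec i$ if $X_j$ is ranked below $X_i$, with ties broken by independent uniform marks.

1. Split $I_0$ into groups of size $k_0=\lceil(128M)^{1/(p-1)}\rceil$. Let $\hat\mu$ be a median of the group means (cf. Bubeck et al., (2013) [3]). Divide all other observations by $\hat\mu$.
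2. For $i\in I_1$, let $\hat A_i=\nu^{-1}\sum_{j\in I_2}X_j1_{\{j\prec i\}}$ and $\hat u_i=\nu^{-1}\sum_{j\in I_3}1_{\{i\prec j\}}$.
3. Draw independent Poisson variables $N_-,N_+$ with mean $\nu$. Let $R_i^-$ be $R_{\eta_-}$ applied to $1_{\{j\prec i\}}$, over the first $N_-$ indices $j\in I_4$. Let $R_i^+$ be $R_{\eta_+}$ applied to $X_j1_{\{i\prec j\}}$, over the first $N_+$ indices $j\in I_5$.

Set
$$\widetilde Z=1-\frac1\nu\sum_{i\in I_1}\hat A_i\,R_i^-\,\hat u_i\,R_i^+. \tag{5}$$
The estimator $\widehat Z_{L,\tau}$ is the projection of $\widetilde Z$ onto $[-\tau,\tau]$. It is set to zero if $\hat\mu=0$ or $\max(N_-,N_+)>2\nu$. Averaging over the auxiliary randomization gives a nonrandomized estimator with the same expectation, the same bound and no larger $L^p$ error.

## 3 Main results

The rates are expressed through
$$\psi_n(L)=\Big(\frac{n^{\gamma-1}}{L^{1+\gamma}}\Big)^{\kappa}+\frac1{nL},\qquad 1\le L\le n. \tag{6}$$
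The first term is caused by a rare group of very rich individuals, and the second by a rare group of very poor ones. Note that $n^{-2}\le\psi_n(L)\le2\varepsilon$ and $\psi_n(n)\asymp n^{-2}$.

### 3.1 Finite-sample result for the $\widehat Z_{L,\tau}$ estimator

**Theorem 1.** *There are constants $n_0,c_0,C_0>0$ with the following property. Let $n\ge n_0$, let $1\le L\le n$ be an integer, and let $2\le\tau\le e^{c_0n}$. Put $D=\varepsilon(\ell_n+e^{C_0L}\varepsilon^{\gamma_0})$. Then, for all $F\in\mathcal F$,*
$$\|\widehat Z_{L,\tau}-Z_F\|_p\lesssim D,\qquad |\mathbb E\widehat Z_{L,\tau}-Z_F|\lesssim\psi_n(L)+\tau^{1-p}D^p. \tag{7}$$

### 3.2 The smallest possible bias

Define
$$\mathcal B(n,\tau)=\inf_{|T|\le\tau}\ \sup_{F\in\mathcal F}|\mathbb E_FT-Z_F|.$$
The infimum is over all estimators based on $n$ observations, possibly randomized. For $\tau=\infty$ we require only that $T$ be integrable under each $F\in\mathcal F$.

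**Theorem 2.** *Uniformly in $n\ge3$ and $2\le\tau\le\infty$,*
$$\mathcal B(n,\tau)\asymp(n\tau)^{1-p}+\psi_n\big(\min\{n,\log(n\tau)\}\big). \tag{8}$$

**Corollary 1.** *The least worst-case bias over $\mathcal F$ has order $n^{-2}$. Every estimator with values in $[0,1]$ has worst-case bias at least $c\{n^{1-p}+\psi_n(\log n)\}$.*

The second statement covers the empirical estimator. It also covers the estimators of [10] and [15] once they are projected onto $[0,1]$, whatever the kernel and the rule for choosing the threshold.

**Corollary 2.** *Let $\gamma_0>0$. For all large $n$ there is an estimator $T$ such that*
$$\sup_{\mathcal F}\|T-Z_F\|_p\lesssim n^{\gamma-1},\qquad \sup_{\mathcal F}|\mathbb E_FT-Z_F|\lesssim\psi_n(\log n).$$
*The first rate is minimax. Moreover, for each $a>0$ there is $c_a>0$ such that, for large $n$, every estimator with $\sup_{\mathcal F}\|T-Z_F\|_p\le n^a$ has worst-case bias at least $c_a\psi_n(\log n)$.*

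### 3.3 Average inequality in many populations

Suppose that we observe $m$ independent samples of size $n$ from unrelated laws $F_1,\dots,F_m\in\mathcal F$. Define
$$\mathcal R_Z(n,m)=\inf_T\ \sup_{F_1,\dots,F_m\in\mathcal F}\mathbb E\Big|T-\frac1m\sum_{j=1}^mZ_{F_j}\Big|,$$
where $T$ is any estimator based on all $nm$ observations.

**Theorem 3.** *Uniformly in $n\ge3$ and $m\ge1$,*
$$\mathcal R_Z(n,m)\asymp(nm)^{\gamma-1}\ell_n+\psi_n\big(\min\{n,\log3m\}\big). \tag{9}$$
*For $n\ge n_0$, this rate is attained by averaging $\widehat Z_{L,\tau}$ over the samples, with $\tau=\min(3m,e^{c_0n})$ and $L=\lceil c\log\tau\rceil$ for a small constant $c$.*

The proof gives the same upper bound for any contrast $\sum_jw_jZ_{F_j}$ with fixed weights $|w_j|\le1/m$.

For comparison, let $\mathcal R_G$ be the corresponding risk for the Gini index.

**Proposition 1.** *There is $c>0$ such that $\mathcal R_G(n,m)\asymp(nm)^{\gamma-1}$ for $1\le m\le e^{cn}$.*

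## 4 Illustration

This section evaluates the rates above; it is not a Monte Carlo study. The simulations in [15] use Pareto and Fréchet laws with indices $2/3$ and $3/4$. For $M$ large, all four belong to $\mathcal F$ with $\gamma=4/5$ and $\gamma_0=2/3$. Table 1 compares this class with the one defined by the moment bound alone.

**Table 1:** Exact orders for $\gamma=4/5$ and $m\le e^{cn}$.

| Quantity | $\gamma_0=2/3$ | $\gamma_0=0$ |
|---|---|---|
| $\mathcal B(n,2)$ | $n^{-1/4}$ | $n^{-1/5}(\log n)^{-9/5}$ |
| $\mathcal B(n,n^4)$ | $(n\log n)^{-1}$ | $n^{-1/5}(\log n)^{-9/5}$ |
| $\mathcal B(n,\infty)$ | $n^{-2}$ | $n^{-2}$ |
| $\mathcal R_Z(n,m)$ | $(nm)^{-1/5}+(n\log3m)^{-1}$ | $(nm)^{-1/5}\log n+n^{-1/5}(\log3m)^{-9/5}$ |
| $\mathcal R_G(n,m)$ | $(nm)^{-1/5}$ | $(nm)^{-1/5}$ |

In the first class, averaging any $[0,1]$-valued estimator leaves a worst-case error of order at least $n^{-1/4}$, however large $m$ is. The estimator of Theorem 3 reaches $n^{-1}$ at $m=n^4$. In the second class, at the same $m$, the optimal errors are $n^{-1}$ for the Gini index and $n^{-1/5}(\log n)^{-9/5}$ for the Zenga index.

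## 5 Proofs

### 5.1 The estimator

Let $1<r\le2$. The derivative of $|x|^r$ is Hölder continuous with exponent $r-1$ and constant at most $2r$, so
$$|x+y|^r\le|x|^r+r\,\mathrm{sgn}(x)|x|^{r-1}y+2|y|^r. \tag{10}$$
For martingale differences $Y_j$, this gives the inequality of von Bahr and Esseen (1965) [1]:
$$\mathbb E\Big|\sum_jY_j\Big|^r\le2\sum_j\mathbb E|Y_j|^r. \tag{11}$$

**Lemma 1.** *Let $W_j\ge0$ be i.i.d. in $L^r$ with mean $b$, and let $N$ be an independent Poisson variable with mean $\nu$. For $\lambda\ge0$, put $\Pi=\prod_{j\le N}(1-\lambda W_j/\nu)$ and $a=\lambda\nu^{1/r-1}\|W_1\|_r$. Then*
$$\mathbb E\Pi=e^{-\lambda b},\qquad\|\Pi-e^{-\lambda b}\|_r\le2a\exp(-\lambda b+2a^r).$$

*Proof.* The mean follows from the Poisson generating function. For any integer $J$, the variable $Y=e^{\lambda b}\Pi$ is distributed as a product $Y_1\cdots Y_J$ of i.i.d. factors of mean one. Here $Y_1=e^{\lambda b/J}\prod_{j\le N'}(1-\lambda W_j/\nu)$, and $N'$ is Poisson with mean $\nu/J$. By (10),
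$$\mathbb E|Y_1|^r=\exp\Big\{\frac\nu J\,\mathbb E\big(|1-\lambda W_1/\nu|^r-1+r\lambda W_1/\nu\big)\Big\}\le e^{2a^r/J}.$$
Applying (11) to $Y-1=\sum_jY_1\cdots Y_{j-1}(Y_j-1)$ gives
$$\mathbb E|Y-1|^r\le2e^{2a^r}J\,\mathbb E|Y_1-1|^r.$$
As $J\to\infty$, the events $N'=0$, $N'=1$ and $N'\ge2$ contribute $O(J^{1-r})$, $a^r+o(1)$ and $O(J^{-1})$ to $J\,\mathbb E|Y_1-1|^r$. Hence $\mathbb E|Y-1|^r\le2a^re^{2a^r}$. ∎

**Lemma 2.** *For $x>0$ we have $0\le H(x)\le1$ and $H(x)\lesssim(L^2x)^{-d}$. The kernel $K$ equals $1$ on $[0,1)$, vanishes on $[dL,\infty)$, and satisfies $|K|\le e^{CL}$. For $b,\eta>0$,*
$$\int_0^\infty K(\eta\lambda)e^{-\lambda b}d\lambda=\frac{1-H(b/\eta)}b.$$

*Proof.* On $(0,1]$ we have $0\le f_L(y)\le\min\{1,1/(L^2y)\}$. Together with $e^{-x}(1-e^{-x})^{-d}\lesssim x^{-d}$, this gives the bounds on $H$.

The polynomial $\sum c_jz^j$ has degree at most $dL$ and is bounded by one on $[0,1]$. By Bernstein's growth inequality it is bounded by $e^{CL}$ on the unit circle. Cauchy's formula then gives $\sum|c_j|\le e^{CL}$. The remaining claims follow from $\sum c_j=H(0)=1$ and termwise integration. ∎

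We also use an elementary bound. Suppose that $\varphi\ge0$ is $O(1)$ on $[0,1/\eta)$, is $O(e^{CL})$ on $[1/\eta,dL/\eta)$, and vanishes afterwards. Splitting the integral at $1/\eta$ gives, for $i=0,1$ and $b\ge0$,
$$\int_0^\infty\varphi(\lambda)\lambda^ie^{-\lambda b/2}d\lambda\lesssim\frac{1+e^{CL}e^{-b/(4\eta)}}{(b+\eta)^{i+1}}. \tag{12}$$

*Proof of Theorem 1.*

**Step 1: reduction.** By (11) and Markov's inequality, a group mean in $I_0$ differs from $\mu$ by more than $\mu/2$ with probability at most $32Mk_0^{1-p}\le1/4$. Chernoff bounds show that, outside an event of probability at most $Ce^{-cn}$, we have $|\hat\mu-\mu|\le\mu/2$ and $N_\pm\le2\nu$.

Changing a $[-\tau,\tau]$-valued variable on that event changes it in $L^p$ by at most $C\tau e^{-cn/2}$. This is $O(n^{-2})$ if $c_0$ is small. We may therefore extend $I_4,I_5$ to infinite i.i.d. sequences, drop the restriction on $N_\pm$, and argue conditionally on a value $\hat\mu\in[\mu/2,3\mu/2]$.

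After division by $\hat\mu$, and with $u=1-t$,
$$\tfrac12\le\mu\le2,\qquad\mathbb EX^p\le4M,\qquad A(t)\le2t,\qquad B(t)\ge\max(u/2,\,cu^{1-\gamma_0}). \tag{13}$$
By the distributional transform, $X_j=Q(U_j)$, where the $U_j$ are i.i.d. uniform and ordered according to $\prec$. Let $\hat A(t),R^-(t),\hat u(t),R^+(t)$ be the four factors in (5) when $U_i=t$. They are independent. Put $\xi_-=\hat AR^-$, $\xi_+=\hat uR^+$ and $\xi=\xi_-\xi_+$, so that $\widetilde Z=1-\nu^{-1}\sum_{i\in I_1}\xi(U_i)$.

**Step 2: bias.** Lemmas 1 and 2 give
$$\mathbb E\xi_-(t)=\frac{A(t)}t\{1-H(t/\eta_-)\},\qquad\mathbb E\xi_+(t)=\frac u{B(t)}\{1-H(B(t)/\eta_+)\}.$$
Both lie in $[0,2]$. Let $\zeta=\eta_+/L^2$. By (13) and Lemma 2,
$$0\le\mathbb E\widetilde Z-Z_F\lesssim\int_0^1H(t/\eta_-)\,dt+\int_0^1u^{\gamma_0}\min\{1,(\zeta/u^{1-\gamma_0})^d\}\,du.$$
The first integral is $O(\eta_-/L^2)$, since $d\ge2$. In the second, the substitution $w=u^{1-\gamma_0}$ turns $u^{\gamma_0}du$ into a multiple of $w^{\kappa-1}dw$. Since $d>\kappa$, that integral is $O(\zeta^\kappa)$. Thus
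$$|\mathbb E\widetilde Z-Z_F|\lesssim\psi_n(L). \tag{14}$$

**Step 3: fluctuations at fixed $t$.** Write $B=B(t)$ and
$$h_+=\frac\varepsilon{B+\eta_+},\qquad h_-=(1+nt)^{\gamma-1},\qquad g_+=e^{-B/(4\eta_+)},\qquad g_-=e^{-t/(4\eta_-)}.$$
All four functions are bounded, because $\eta_+\ge\varepsilon$.

For $R^+$, apply Lemma 1 with $r=p$, so that $a\lesssim\lambda\varepsilon$. Then $a^p\lesssim1$ for $\lambda\le1/\eta_+$, and $a^p\lesssim L$ for $\lambda\le dL/\eta_+$. Minkowski's inequality and (12) yield
$$|\mathbb ER^+|\lesssim\frac{1+e^{CL}g_+}{B+\eta_+},\qquad\|R^+-\mathbb ER^+\|_p\lesssim\varepsilon\,\frac{1+e^{CL}g_+}{(B+\eta_+)^2}.$$
Also $\|\hat u-u\|_p\lesssim\varepsilon$, and hence $\|\hat u\|_p\lesssim B+\eta_+$.

For $R^-$, apply Lemma 1 with $r=2$. On the support of the kernel we have $\lambda\le\nu/4$, so $2a^2=2\lambda^2t/\nu\le\lambda t/2$. Therefore
$$|\mathbb ER^-|\lesssim\frac{1+e^{CL}g_-}{t+1/n},\qquad\|R^--\mathbb ER^-\|_p\lesssim\sqrt{t/n}\;\frac{1+e^{CL}g_-}{(t+1/n)^2}.$$
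Since $Q$ is nondecreasing, $\int_0^tQ^p\le t\,\mathbb EX^p$. By (11), $\|\hat A-A\|_p\lesssim\varepsilon t^\gamma\le t+1/n$, and so $\|\hat A\|_p\lesssim t+1/n$.

For independent $V,W$ we have
$$\|VW-\mathbb EV\,\mathbb EW\|_p\le\|V\|_p\|W-\mathbb EW\|_p+|\mathbb EW|\,\|V-\mathbb EV\|_p.$$
Using $\gamma>1/2$ for $\xi_-$, we obtain $\|\xi_\pm-\mathbb E\xi_\pm\|_p\lesssim h_\pm+e^{CL}g_\pm$. A second application gives
$$\|\xi(t)-\mathbb E\xi(t)\|_p\lesssim h(t)+e^{CL}g(t),\qquad h=h_++h_-,\quad g=g_++g_-.$$

**Step 4: integration.** By (13),
$$\int_0^1h\lesssim\varepsilon\ell_n,\qquad\int_0^1g\lesssim\eta_+^{1/(1-\gamma_0)}+\eta_-\lesssim L\varepsilon^{1+\gamma_0}.$$
Hence $\|\int_0^1(\xi-\mathbb E\xi)\|_p\lesssim D$ for a large enough $C_0$.

Next apply (11) to the $U_i$, $i\in I_1$, conditionally on everything else. Since $g$ is bounded,
$$\Big\|\frac1\nu\sum_{i\in I_1}\xi(U_i)-\int_0^1\xi\Big\|_p\lesssim\varepsilon\Big(\int_0^1\|\xi(t)\|_p^p\,dt\Big)^{1/p}\lesssim\varepsilon\{1+e^{CL}(L\varepsilon)^\gamma\}\lesssim D.$$
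With (14), this proves $\|\widetilde Z-Z_F\|_p\lesssim D$.

**Step 5: projection.** Let $S_\tau$ be the projection of a random variable $S$ onto $[-\tau,\tau]$. Since $Z_F\in[0,1]$, we have $|S_\tau-Z_F|\le|S-Z_F|$ and
$$|\mathbb ES_\tau-\mathbb ES|\le\mathbb E\big(|S-Z_F|-(\tau-1)\big)_+\le(\tau-1)^{1-p}\|S-Z_F\|_p^p. \tag{15}$$
Taking $S=\widetilde Z$ proves (7). ∎

### 5.2 Least favourable families

Let $P$ have quantile function $(1-t)^{-\gamma_0}$ and mean $\mu_0=1/(1-\gamma_0)$. It is a Pareto law, or the point mass at $1$ if $\gamma_0=0$. Put
$$b(v)=\mu_0v^{1-\gamma_0},\qquad q(v)=TVaR_P^*(1-v)\in[1,\mu_0],$$
so that $1-Z_P=\int_0^1(qv/b)\,dv$. We consider the laws
$$F_{\theta,x}=(1-\theta)P+\theta\delta_x,$$
where either $x=0$ and $0\le\theta\le1/2$, or $x\ge2\mu_0$ and $0\le\theta\le x^{-p}$.

Their means lie in $[\mu_0/2,2\mu_0]$, and $\mathbb EX^p/\mu^p\le4/(1-p\gamma_0)\le M$. Since $F_{\theta,x}\ge P/2$ as measures, they satisfy $B(1-u)\ge b(u)/2$. They therefore belong to $\mathcal F$.

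For $x\ge2\mu_0$, let $\mu_\theta$ be the mean of $F_{\theta,x}$, and let $v_x=P(X\ge x)\le x^{-p}$. Thus $v_x=x^{-1/\gamma_0}$, or $v_x=0$ if $\gamma_0=0$. Split the integral in (1) into the ranks below, at and above the atom. This gives $1-Z_{F_{\theta,x}}=J_1+J_2+J_3$, where $0\le J_3\lesssim v_x/x$ and
$$J_1=\int_{v_x}^1q\,\frac{(1-\theta)\{v+\theta(1-v)\}}{b+\theta(x-b)}\,dv,\qquad J_2=\int_{u_0}^{u_0+\theta}\frac u{1-u}\Big(\frac{\mu_\theta}{ux+s}-1\Big)du. \tag{16}$$
Here $u_0=(1-\theta)v_x$ and $s=(\mu_0-1)xu_0$.

**Lemma 3.** *Let $\theta=x^{-p}$ and $y=\theta x$. For all $x$ larger than a constant,*
$$Z_{F_{\theta,x}}-Z_P\gtrsim y,\qquad G_{F_{\theta,x}}-G_P\gtrsim y.$$
*If $\gamma_0=0$, the first difference is at least $cy\log x$.*

*Proof.* We have $J_2+J_3\le2\theta$ and $J_1\le\int_0^1q(v+\theta)/(b+y/2)\,dv$, where $q$ multiplies $v+\theta$. Since $b\ge v$,
$$Z_{F_{\theta,x}}-Z_P\ge\frac y2\int_0^1\frac{v\,dv}{b\,(b+y/2)}-C\theta\log x.$$
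The integral is bounded below by a positive constant, and it equals $\log(1+2/y)$ when $\gamma_0=0$. Also $\theta\log x=o(y)$. This proves the claims for $Z$.

For $G$, use $G_F=1-\mathbb E\min(X,X')/\mu$. In passing from $P$ to $F_{\theta,x}$, the numerator changes by $O(\theta)$ and the mean by $y+O(\theta)$. ∎

Now fix $\Delta>0$ and an integer $k\ge1$. Define the nodes
$$\theta_0=\frac\Delta{4k^2},\qquad\theta_j=\theta_0+(\Delta-\theta_0)\sin^2\frac{j\pi}{2k}\quad(1\le j\le k).$$
For a function $f$ on $[0,\Delta]$, let $\Lambda f=f(0)-(If)(0)$, where $If$ is the polynomial of degree at most $k$ interpolating $f$ at these nodes.

**Lemma 4.** *The functional $\Lambda$ annihilates polynomials of degree at most $k$. It can be written as $\Lambda f=w(\int f\,d\pi_0-\int f\,d\pi_1)$, where $1\le w\le2$ and $\pi_0,\pi_1$ are finitely supported probability measures on $[0,\Delta]$. For $a>0$,*
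$$\Lambda\Big[\frac1{\theta+a}\Big]\ge\frac1a\exp(-9ak^2/\Delta). \tag{17}$$

*Proof.* The first claim is clear. The nodes are the extrema of the Chebyshev polynomial of degree $k$ on $[\theta_0,\Delta]$, and the Lagrange weights at $0$ alternate in sign. Their absolute values therefore sum to
$$T_k\Big(\frac{\Delta+\theta_0}{\Delta-\theta_0}\Big)\le T_k(1+k^{-2})\le\cosh\sqrt2<3.$$
So $\Lambda$ is a signed measure of total mass zero and total variation between $2$ and $4$. Its Jordan decomposition gives the second claim.

Finally, the interpolation error for $1/(\theta+a)$ at $0$ is exactly $a^{-1}\prod_j\theta_j/(\theta_j+a)$. Since $\theta_j\ge\Delta(1+j^2)/(4k^2)$, we have $\sum_j1/\theta_j\le9k^2/\Delta$, and (17) follows. ∎

**Lemma 5.** *There is $\Delta_0>0$ such that, for all $\Delta\le\Delta_0$ and $k\ge1$, one of the choices $x=0$ and $x=\Delta^{-\gamma}$ makes $f(\theta)=Z_{F_{\theta,x}}$ satisfy*
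$$|\Lambda f|\gtrsim\Big(\frac{\Delta^{1-\gamma}}{k^2}\Big)^\kappa+\frac\Delta{k^2}.$$

*Proof.* Assume $\Delta\le1/4$, and first take $x=0$. With $a=(1-v)/v$, formula (1) gives
$$1-f(\theta)=\int_0^1\frac{(1-v)\,q}b\cdot\frac{(1-\theta)^2}{\theta+a}\,dv.$$
The last fraction is an affine function of $\theta$ plus $(1+a)^2/(\theta+a)$. By (17), every $v$ contributes nonnegatively to $\Lambda(1-f)$. For $1-v\le\Delta/k^2$, the contribution is at least $c(1-v)/a\ge c/2$. Thus $|\Lambda f|\gtrsim\Delta/k^2$.

Put $\zeta=\Delta^{1-\gamma}/k^2$. It remains to treat the case $\zeta^\kappa\ge\Delta/k^2$. Take $x=\Delta^{-\gamma}$, which is large when $\Delta_0$ is small. Then $\Delta/k^2=\zeta/x$, so
$$\zeta^{\kappa-1}\ge1/x. \tag{18}$$

*The main term.* Let $v_1=P(X\ge x/\mu_0)\lesssim v_x$. With $a=b/(x-b)$, the integrand of $J_1$ is an affine function of $\theta$ plus
$$q\,\frac{x(vx-b)}{(x-b)^3}\cdot\frac1{\theta+a}.$$
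The coefficient of $1/(\theta+a)$ is nonnegative for $v\ge v_1$.

Let $v_*=\zeta^{1/(1-\gamma_0)}$. By (18), $xv_*^{\gamma_0}=x\zeta^{(\kappa-1)/2}\ge\sqrt x$. For large $x$ and $v\in[v_*/2,v_*]$ we therefore have $vx\ge2b$, and in particular $v\ge v_1$. On this range the coefficient is at least $v/(2x)$, and $a\le2\mu_0\zeta/x=2\mu_0\Delta/k^2$. By (17), applying $\Lambda$ to the part of $J_1$ over $[v_1,1]$ gives at least
$$c\,v_*\cdot\frac{v_*}x\cdot\frac x\zeta=c\,\zeta^\kappa.$$
This constant does not depend on $\Delta_0$.

*The other terms.* The part of $J_1$ over $[v_x,v_1]$ is $O(v_x/x)$, because the incomes at these ranks are at least $x/\mu_0$. The same bound holds for $J_3$.

In $J_2$, replacing $s$ by zero costs at most
$$C\int_0^1\frac{s\,du}{x(ux+s)}\lesssim\frac{v_x}x\log x.$$
The new integrand is $(\mu_\theta/x-u)/(1-u)$, which is $O(1/x)$ on $[0,u_0+\theta]$. Replacing $u_0$ by zero therefore costs $O(v_x/x)$. Consequently, uniformly in $\theta\le\Delta$,
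$$J_2=\theta+(1-\mu_0/x)(1-\theta)\log(1-\theta)+O\big((v_x/x)\log x\big).$$
The explicit part has Taylor coefficients bounded by one. Its image under $\Lambda$ is thus $O(\Delta^{k+1})$, and $\Delta^{k+1}\le\Delta^2/k^2\le\Delta\zeta^\kappa$.

If $\gamma_0=0$, then $v_x=0$. Otherwise $v_x/x=x^{-2\kappa/(\kappa-1)}\le\zeta^\kappa/x$, by (18). In both cases,
$$\Lambda(1-f)\ge\zeta^\kappa\{c-C\Delta-C(\log x)/x\}.$$
This is at least $c\zeta^\kappa/2$ when $\Delta_0$ is small. ∎

We apply Lemma 5 as follows. Given real numbers $1\le L\le n$ and $\beta\ge2$, take
$$\Delta=\min\{\Delta_0,1/(2e^2)\}\,L/n,\qquad k=\lceil\beta L\rceil.$$
The measure $F_{\theta,x}^{\otimes n}$ is a polynomial in $\theta$ of degree at most $n$. Its coefficient of $\theta^j$ has total variation norm at most $2^j\binom nj\le(2en/j)^j$. Since $|\Lambda[\theta^j]|\le4\Delta^j$, and $\Lambda[\theta^j]=0$ for $j\le k$, we obtain
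$$|\Lambda f|\gtrsim\beta^{-2\kappa}\psi_n(L),\qquad\big\|\Lambda[F_{\theta,x}^{\otimes n}]\big\|\le3e^{-k}1_{\{k<n\}}. \tag{19}$$
The implied constant does not depend on $\beta$.

### 5.3 The optimal rates

*Proof of Theorem 2.*

**Upper bound.** For $n<n_0$ the estimator $T=0$ suffices. If $\tau>e^{c_0n}$, we use the estimator for $\tau=e^{c_0n}$, for which the right side of (8) already has order $n^{-2}$. So assume $n\ge n_0$ and $\tau\le e^{c_0n}$.

Let $\omega>0$ be a small constant. We claim that, whenever $e^{C_0L}\lesssim(n\tau)^\omega$,
$$\tau^{1-p}D^p\lesssim(n\tau)^{1-p}+\psi_n(\min\{n,\log(n\tau)\}). \tag{20}$$
Indeed, $\varepsilon^p=n^{1-p}$, so the left side is at most $C(n\tau)^{1-p}\{\ell_n+(n\tau)^\omega\varepsilon^{\gamma_0}\}^p$. There are three cases.

* If $\gamma_0=0$, this is $O((n\tau)^{1-p+p\omega})$. Since $p-1>1-\gamma$, it is $O(n^{\gamma-1}\{\log(n\tau)\}^{-1-\gamma})$ for small $\omega$.
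* If $\gamma_0>0$ and $(n\tau)^\omega\varepsilon^{\gamma_0}\le1$, it is $O((n\tau)^{1-p})$.
* Otherwise $\gamma_0>0$ and $n\tau>n^{\gamma_0(1-\gamma)/\omega}$. Then $(n\tau)^{1-p+p\omega}\le n^{-2}$ for small $\omega$.

This proves (20). Theorem 1, with $L=\lceil c\log(n\tau)\rceil$ and $c$ small, now gives the upper bound.

**Lower bound.** Let $|T|\le\tau$, and let $b_T$ be the worst-case bias of $T$. Apply (19) with $L=\min\{n,\log(n\tau)\}$. Then
$$|\Lambda f|\le4b_T+|\Lambda[\mathbb E_{F_{\theta,x}}T]|.$$
The last term vanishes if $k\ge n$, which includes the case $\tau=\infty$. If $k<n$, it is at most $3\tau(n\tau)^{-\beta}\le3\cdot6^{2-\beta}\psi_n(L)$. A large constant $\beta$ therefore gives $b_T\gtrsim\psi_n(L)$.

For $\tau<\infty$, also apply Lemma 3 with $x=\beta'n\tau$. The expectations of $T$ under $P$ and $F_{\theta,x}$ differ by at most $2\tau n\theta=2y/\beta'$, while the indices differ by at least $cy$. A large constant $\beta'$ gives $b_T\gtrsim y\asymp(n\tau)^{1-p}$. ∎

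*Proof of Theorem 3.*

**Upper bound.** We may assume $n\ge n_0$. Take $\tau$ and $L$ as in the statement, with $c$ so small that $e^{C_0L}\lesssim\tau^\omega$. By (7) and (20), the bias in each sample is at most a constant times
$$(n\tau)^{1-p}+\psi_n(L)\lesssim(nm)^{\gamma-1}+\psi_n(\min\{n,\log3m\}).$$
By (11), the centred average has $L^p$ norm at most
$$Cm^{\gamma-1}D\lesssim(nm)^{\gamma-1}\ell_n+(nm)^{\gamma-1}m^\omega\varepsilon^{\gamma_0}.$$
If $\gamma_0=0$, the last term is $O(n^{\gamma-1}(\log3m)^{-1-\gamma})$. If $\gamma_0>0$, then either $m^\omega\varepsilon^{\gamma_0}\le1$, or $m>n^{\gamma_0(1-\gamma)/\omega}$ and the last term is at most $n^{-2}$ for small $\omega$. In every case we obtain the upper bound in (9).

**Lower bound.** We use Le Cam's inequality. If two laws are at total variation distance at most $1/2$, then for all real $z_0,z_1$,
$$\mathbb E_0|T-z_0|+\mathbb E_1|T-z_1|\ge|z_0-z_1|/2. \tag{21}$$

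First let all populations equal $P$, or let all equal $F_{\theta,x}$ with $x=C(nm)^\gamma$ and $\theta=x^{-p}$. For large $C$, the distance between the laws of the data is at most $nm\theta\le1/2$. Lemma 3 gives
$$\mathcal R_Z(n,m)\gtrsim(nm)^{\gamma-1}\ell_n,\qquad\mathcal R_G(n,m)\gtrsim(nm)^{\gamma-1}. \tag{22}$$

Next use (19) with $L=\min\{n,\log3m\}$ and $\beta=2$. Under hypothesis $i\in\{0,1\}$, draw the parameters $\theta$ of the $m$ populations independently from $\pi_i$. The two resulting laws of the data differ in total variation norm by at most $3me^{-k}1_{\{k<n\}}\le1/3$. The numbers $z_i=\int f\,d\pi_i$ satisfy $|z_0-z_1|\gtrsim\psi_n(L)$.

It remains to compare the random target with $z_i$. If $|\theta-\theta'|\le1/(2n)$, then (21) and the upper bound for $m=1$ give $|f(\theta)-f(\theta')|\lesssim\varepsilon\ell_n$. Since $\Delta\le L/n$, the oscillation of $f$ on $[0,\Delta]$ is $O(L\varepsilon\ell_n)$. Under hypothesis $i$, the target therefore has mean $z_i$ and standard deviation at most
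$$CL\varepsilon\ell_nm^{-1/2}\lesssim(nm)^{\gamma-1}\ell_n,$$
because $L\le\log3m$ and $\gamma>1/2$. By (21),
$$\mathcal R_Z(n,m)\ge c\psi_n(L)-C(nm)^{\gamma-1}\ell_n.$$
By (22), the subtracted term is at most a constant times $\mathcal R_Z(n,m)$. Hence $\mathcal R_Z(n,m)\gtrsim\psi_n(L)$, which together with (22) proves (9). ∎

*Proof of Corollary 1.* Take $\tau=\infty$ and $\tau=2$ in Theorem 2. ∎

*Proof of Corollary 2.* In Theorem 1, take $\tau=n^{2/(p-1)}$ and $L=\lceil c\log n\rceil$, with $c$ so small that $e^{C_0L}\varepsilon^{\gamma_0}\lesssim1$. Then $D\lesssim\varepsilon$ and $\tau^{1-p}D^p\lesssim n^{-2}$, which gives both upper bounds. The error rate is minimax by Theorem 3 with $m=1$.

Conversely, suppose that $\sup_{\mathcal F}\|T-Z_F\|_p\le n^a$. By (15), projection at level $\tau=1+n^{(pa+3)/(p-1)}$ changes each expectation by at most $n^{-3}$. Theorem 2, applied to the projected estimator, gives the claim. ∎

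*Proof of Proposition 1.* The lower bound is in (22). For the upper bound, we may assume that $n$ is large, and we normalize each sample as in Step 1 of the proof of Theorem 1.

Let $V$ be the mean of $|X-X'|/2$ over $\nu$ disjoint pairs from $I_4$. Using $I_5$, let
$$R=\int_0^{c'\nu}\prod_{j\le N_+}(1-\lambda X_j/\nu)\,d\lambda.$$
For small $c'$, Lemma 1 applies with $r=p$ and $2a^p\le\lambda/4$ throughout the range of integration. Since $\mu\ge1/2$,
$$\mathbb ER=(1-e^{-c'\nu\mu})/\mu,\qquad\|R-\mathbb ER\|_p\lesssim\varepsilon.$$
By (11), $\|V-\mu G_F\|_p\lesssim\varepsilon$. So $VR$ estimates $G_F$ with $L^p$ error $O(\varepsilon)$ and bias at most $e^{-c'\nu/2}$.

Project $VR$ onto $[-3m,3m]$. By (15), this adds a bias of order at most $(nm)^{1-p}$. The exceptional event of Step 1 contributes $O(me^{-c''n})$ in $L^p$, for some $c''>0$. When $m\le e^{cn}$ with $c$ small, the total bias is therefore $O((nm)^{\gamma-1})$ and the $L^p$ error is $O(\varepsilon)$. Averaging over the samples and applying (11) completes the proof. ∎

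**Remark.** Atoms are not essential in the lower bounds. Each lower bound uses finitely many laws. Convolve all of them with the law of $sY$, where $Y$ is Pareto with index in $(\gamma_0,\gamma)$, and let $s\downarrow0$. Total variation norms do not increase, and the indices converge by dominated convergence. The lower bounds therefore hold, with $2M$ in place of $M$, within the continuous laws having regularly varying tails.

## 6 Conclusion

On the classes (2), Theorem 2 gives the limit of bias reduction for the Zenga index, and Theorem 3 gives the resulting limit on the accuracy of averages over many populations. Both are attained without extrapolating the tail or estimating a second-order parameter.

The results concern worst-case orders. The constants have not been optimized, and the tuning uses $\gamma_0$, $\gamma$ and $M$. For a single population satisfying a second-order condition, the estimators of [10] and [15] retain the advantage of a normal limit. Adaptive tuning and sharp constants remain open.

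## References

[1] B. von Bahr and C.-G. Esseen, Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$, *Ann. Math. Statist.*, **36**, 299-303, (1965).

[2] B. Baydil, V. H. de la Peña, H. Zou and H. Yao, Unbiased estimation of the Gini coefficient, *Statist. Probab. Lett.*, **222**, 110376, (2025).

[3] S. Bubeck, N. Cesa-Bianchi and G. Lugosi, Bandits with heavy tail, *IEEE Trans. Inform. Theory*, **59**, 7711-7717, (2013).

[4] T. T. Cai and M. G. Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, *Ann. Statist.*, **39**, 1012-1041, (2011).

[5] G. Deltas, The small-sample bias of the Gini coefficient: results and implications for empirical research, *Rev. Econ. Stat.*, **85**, 226-234, (2003).

[6] S. De Nicolò, M. R. Ferrante and S. Pacei, Mind the income gap: bias correction of inequality estimators in small-sized samples, arXiv:2107.08950, (2021).

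[7] H. Doss and J. Sethuraman, The price of bias reduction when there is no unbiased estimate, *Ann. Statist.*, **17**, 440-442, (1989).

[8] A. Fontanari, N. N. Taleb and P. Cirillo, Gini estimation under infinite variance, *Physica A*, **502**, 256-269, (2018).

[9] F. Greselin, L. Pasquazzi and R. Zitikis, Zenga's new index of economic inequality, its estimation, and an analysis of incomes in Italy, *J. Probab. Stat.*, Article ID 718905, (2010).

[10] F. Greselin, L. Pasquazzi and R. Zitikis, Heavy tailed capital incomes: Zenga index, statistical inference, and ECHP data analysis, *Extremes*, **17**, 127-155, (2014).

[11] P. E. Jacob and A. H. Thiery, On nonnegative unbiased estimators, *Ann. Statist.*, **43**, 769-784, (2015).

[12] J. Jiao, K. Venkat, Y. Han and T. Weissman, Minimax estimation of functionals of discrete distributions, *IEEE Trans. Inform. Theory*, **61**, 2835-2885, (2015).

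[13] O. Lepski, A. Nemirovski and V. Spokoiny, On estimation of the $L_r$ norm of a regression function, *Probab. Theory Related Fields*, **113**, 221-253, (1999).

[14] S. Moka, D. P. Kroese and S. Juneja, Unbiased estimation of the reciprocal mean for non-negative random variables, arXiv:1907.01843, (2019).

[15] O. Tami, A. Rassoul and H. Ould Rouis, An improved estimator of the Zenga index for heavy-tailed distributions, *J. Stat. Appl. Probab.*, **8**(2), doi:10.18576/jsap/080203, (2019).

[16] R. K. Vinayak, W. Kong, G. Valiant and S. Kakade, Maximum likelihood estimation for learning populations of parameters, *Proc. 36th International Conference on Machine Learning*, (2019).

[17] W. Wagner, Unbiased Monte Carlo evaluation of certain functional integrals, *J. Comput. Phys.*, **71**, 21-33, (1987).

[18] Y. Wu and P. Yang, Minimax rates of entropy estimation on large alphabets via best polynomial approximation, *IEEE Trans. Inform. Theory*, **62**, 3702-3720, (2016).

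[19] M. Zenga, Inequality curve and inequality index based on the ratios between lower and upper arithmetic means, *Statistica & Applicazioni*, **5**, 3-27, (2007).
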